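\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of ``Greenwave'' Optimality\\ for Traffic Light Control on an Avenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronized traffic lights let vehicles travel along an avenue without stopping. Zhu, Liu, Borst and Walid showed that this ``greenwave'' policy minimizes all long-term average queue lengths at once in a fluid model, and that it is essentially the only policy to do so. In this paper, we give a short, self-contained proof of their theorem. The main step is to differentiate the square of a queue length. This yields both the lower bounds and the synchronization of optimal policies, and we never need a formula for the queue under a general policy. An appendix shows that the load condition in the theorem is necessary, and that for every load nothing is lost in total queue length by synchronizing.
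\end{abstract}

\section{Introduction}

Coordinating the traffic lights along an avenue is a basic way to reduce congestion. In simulations, controllers trained by deep reinforcement learning find such coordination by themselves \cite{liu2018,zhu2023}. To explain this, Zhu, Liu, Borst and Walid \cite{zhu2023} studied a fluid model of an avenue with $N$ cross streets. Their main theorem says that the ``greenwave'' policy, which switches all lights together, is optimal and essentially unique.

The difficulty is that a competing policy may vary its cycles and carry a backlog from one cycle into the next. The proof in \cite{zhu2023} has four stages. 1) The queue length is written as a supremum over the past and bounded below by a sum of triangular functions. 2) These functions are integrated up to times at which the queue is empty, and a partial-sum argument supplies infinitely many such times. 3) The result is minimized by calculus. 4) Uniqueness is deduced from a separate estimate on the offsets between lights, which is stated without proof.

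This paper simplifies the argument in three ways.
\begin{itemize}
\item Stages 1) and 2) are replaced by one pointwise inequality, multiplied by the queue length and integrated. The queue need never empty. The proof therefore also covers policies with no spare capacity, which stage 2) excludes and which include the optimal ones.
\item Stage 3) becomes one application of the arithmetic--geometric mean inequality.
\item Stage 4) needs no estimate of its own. The two-line lemma used for the lower bounds also forces synchronization.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:proof} contains the theorem and its entire proof. Section~\ref{sec:conclusion} concludes. The appendix gives two complements on which the theorem does not depend.

\section{Related Works}\label{sec:related}

Two lines of work are relevant: coordinated traffic lights, and lower bounds for servers with setup times.

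\subsection{Coordinated Traffic Lights}

The average fluid queue at a fixed-cycle light is found from the area of a triangle. This classical calculation gives the first term of Webster's delay formula \cite{webster}. Van Eekelen, Lefeber and Rooda \cite{eekelen} studied the related problem of coordinating switching servers in a flow line. The model and theorem below come from \cite{zhu2023}. So do the statements of our two main propositions, up to small extensions, and the observation that a queue behind a non-green light grows at rate at least $\lambda_0$ when all upstream lights are green. Our evaluation of the greenwave policy is the same triangle calculation as theirs.

\subsection{Lower Bounds for Servers with Setup Times}

One intersection is a server with two queues and setup times. Fluid lower bounds for such servers are due to Perkins and Kumar \cite{perkins}, Chase and Ramadge \cite{chase}, and Lan and Olsen \cite{lan}. The possible benefit of staying at an empty queue, which we use in the appendix, is known from \cite{chase,aurzada}. Quadratic potential functions are a standard source of bounds for stochastic networks \cite{bpt,kumar}. Our inequality \eqref{eq:key} is a sample-path fluid form of work decomposition \cite{boxma}, which was used for lower bounds in \cite{bnm,aurzada}.

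We thus claim no novelty for the tools. The contribution is a direct route through the whole theorem of \cite{zhu2023}, of which we know no other proof. No cited result is used in our proofs.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{Model for Multiple Traffic Lights}

Avenue traffic arrives at node $1$ at rate $\lambda_0>0$ and passes nodes $1,\dots,N$ in order, with no travel time. Cross traffic arrives at node $n$ at rate $\lambda_n>0$ and leaves after passing it. We assume $\lambda_0+\lambda_n<1$.

Each light cycles through yellow, red, orange and green. It \emph{serves} the avenue during green and the cross street during red. A flow that is not being served is \emph{blocked}. Yellow and orange have fixed lengths $Y$ and $O$, with $L=Y+O>0$. A \emph{policy} chooses the lengths $G_n^{(k)}$ and $R_n^{(k)}$ of the $k$-th green and red periods at each node $n$. At time $0$, a light may be anywhere in its first cycle. As in \cite{zhu2023}, the means
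\[
G_n=\lim_{K\to\infty}\frac1K\sum_{k=1}^K G_n^{(k)},\qquad
R_n=\lim_{K\to\infty}\frac1K\sum_{k=1}^K R_n^{(k)}
\]
are assumed to exist and be finite. The mean cycle length is $U_n=G_n+R_n+L$.

Let $\phi_n(t)$ and $\psi_n(t)$ be the avenue and cross queues at node $n$, with arbitrary initial values. The outflow rate of a queue is $0$ when it is blocked, $1$ when it is served and nonempty, and equal to its inflow rate when it is served and empty. The outflow of $\phi_n$ is the inflow of $\phi_{n+1}$. All flow rates lie in $[0,1]$, and the queues are continuous and piecewise linear. Statements about derivatives ignore the break points.

\subsection{Stability Condition}

Following \cite{zhu2023}, we call a policy \emph{stable} if
\begin{equation}\label{eq:stable}
G_n\ge\lambda_0U_n,\qquad R_n\ge\lambda_nU_n\qquad\text{for all }n.
\end{equation}

\subsection{Objective Function for Optimization}

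Write $\langle q\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tq(t)\,dt$. We want to minimize all of $\Phi_n=\langle\phi_n\rangle$ and $\Psi_n=\langle\psi_n\rangle$ over stable policies.

Let $\pi(G,R)$ be the policy in which all lights turn yellow at time $0$ and always use green length $G$ and red length $R$. For uniform cross traffic, $\lambda_n\equiv\lambda_1$, put
\[
d=1-\lambda_0-\lambda_1,\qquad U^*=\frac Ld,\qquad
\Phi^*=\frac{\lambda_0(1-\lambda_0)U^*}{2},\qquad
\Psi^*=\frac{\lambda_1(1-\lambda_1)U^*}{2}.
\]
The \emph{greenwave policy} with parameter $\delta\ge0$ is $\pi\big((1+\delta)\lambda_0U^*,\,(1+\delta)\lambda_1U^*\big)$.

\section{Optimality of the ``Greenwave'' Policy}\label{sec:proof}

\begin{theorem}[Zhu, Liu, Borst and Walid]\label{thm:main}
Let $\lambda_n\equiv\lambda_1$, and assume
\begin{equation}\label{eq:load}
2\lambda_0+\lambda_1\ge1\ \text{ and }\ \lambda_0+2\lambda_1\ge1,
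\qquad\text{that is,}\qquad d\le\min\{\lambda_0,\lambda_1\}.
\end{equation}
\begin{itemize}
\item[(i)] Every stable policy has $\Phi_1\ge\Phi^*$, $\Phi_n\ge0$ for $n\ge2$, and $\Psi_n\ge\Psi^*$ for all $n$.
\item[(ii)] The greenwave policy is stable. From any initial state, it approaches all these bounds as $\delta\downarrow0$. From the empty state, it attains them at $\delta=0$.
\item[(iii)] If a stable policy attains all these bounds, then $G_n=\lambda_0U^*$ and $R_n=\lambda_1U^*$ for all $n$. Moreover, its green periods coincide: the time in $[0,T]$ during which some but not all lights are green is $o(T)$.
\end{itemize}
\end{theorem}

\begin{remark}
The constants $\Phi^*$ and $\Psi^*$ are the greenwave values $\Phi_1(0)$ and $\Psi_n(0)$ of \cite{zhu2023}. In the last two lower bounds displayed there, the factors $(1-\lambda_0)^2$ and $(1-\lambda_1)^2$ are interchanged. Part (i) is the corrected form.
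\end{remark}

\subsection{Queue Evolution}

\begin{lemma}\label{lem:square}
Let $B$ be a union of $K$ disjoint bounded intervals on which $q\ge0$ and $0\le q'\le c$. Then
\[
\Big(\int_Bq'\Big)^2\le 2cK\int_Bq .
\]
\end{lemma}

\begin{proof}
On an interval with ends $u<v$, we have $(q(v)-q(u))^2\le q(v)^2-q(u)^2=\int_u^v2qq'\le2c\int_u^vq$. Sum over the intervals and apply the Cauchy--Schwarz inequality.
\end{proof}

For a flow of rate $\lambda$ that is blocked for a mean time $H$ in cycles of mean length $U$, define
\[
f(\lambda,H,U)=\frac{\lambda H^2}{2(1-\lambda)U}.
\]

\begin{proposition}\label{prop:lower}
For every policy and every node $n$,
\[
\Phi_1+\dots+\Phi_n\ge f(\lambda_0,R_n+L,U_n),\qquad
\Psi_n\ge f(\lambda_n,G_n+L,U_n).
\]
\end{proposition}

\begin{proof}
Let $q$ be $\phi_1+\dots+\phi_n$ or $\psi_n$, and let $\lambda,H,U$ be the corresponding arguments of $f$. It suffices to show $\langle q\rangle\ge f(\lambda,H,U)$, and we may assume $\langle q\rangle<\infty$. Let $B$ be the part of $[0,T]$ in which node $n$ blocks this flow. It consists of $K$ intervals, one for each blocked period. By the definition of the means, $K/T\to1/U$ and $|B|/T\to H/U$.

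We have $q'=\lambda$ on $B$ and $q'\ge\lambda-1$ elsewhere, so $\mathbf 1_B\le1-\lambda+q'$. Multiply by $q$ and integrate. Together with Lemma~\ref{lem:square} for $c=\lambda$, this gives
\begin{equation}\label{eq:key}
\frac{\lambda|B|^2}{2K}\ \le\ \int_Bq\ \le\ (1-\lambda)\int_0^Tq+\frac{q(T)^2}{2}.
\end{equation}
Since $\langle q\rangle<\infty$, the value $q(T)$ stays bounded along some sequence $T\to\infty$. Divide \eqref{eq:key} by $T$ and follow this sequence to get $\lambda H^2/(2U)\le(1-\lambda)\langle q\rangle$.
\end{proof}

\begin{proposition}\label{prop:periodic}
Let $\pi(G,R)$ be stable, and put $U=G+R+L$. Suppose that the network starts empty, or that all inequalities in \eqref{eq:stable} are strict. Then
\[
\Phi_1=f(\lambda_0,R+L,U),\qquad \Phi_n=0\ \ (n\ge2),\qquad \Psi_n=f(\lambda_n,G+L,U).
\]
\end{proposition}

\begin{proof}
Consider $\phi_1$ or $\psi_n$, with inflow rate $\lambda$ and service periods of length $S=U-H\ge\lambda U$. From the end of one service period to the end of the next, its value changes from $x$ to $\max\{x+\lambda U-S,0\}$. These values are all zero after an empty start, and are eventually zero if $S>\lambda U$. From then on, each cycle contributes a triangle of height $\lambda H$ and base $H/(1-\lambda)$. The average is therefore $f(\lambda,H,U)$.

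For $n\ge2$, the queue $\phi_n$ receives traffic only while it is served, so it never increases. It therefore suffices that it reach zero. This is immediate for an empty start. In the strict case, a queue that stayed positive would discharge at mean rate $G/U>\lambda_0$, which exceeds the supply.
\end{proof}

\subsection{Optimality and Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix a node $n$ and write $U=U_n$. Adding the inequalities \eqref{eq:stable} gives $U-L\ge(1-d)U$. Hence $U\ge U^*$, with equality only if both are tight. Take either flow at this node, with rate $\lambda$ and mean blocked time $H$, and let $\mu$ be the rate of the other flow. Then $\mu+d=1-\lambda$, and
\begin{equation}\label{eq:amgm}
H\ \ge\ \mu U+dU^*\ \ge\ (\mu+d)\,\frac{U+U^*}{2}\ \ge\ (1-\lambda)\sqrt{UU^*}.
\end{equation}
The first step is \eqref{eq:stable}. The second is $(\mu-d)(U-U^*)\ge0$, which holds by \eqref{eq:load}. The third is strict unless $U=U^*$. Thus $f(\lambda,H,U)\ge\lambda(1-\lambda)U^*/2$, and Proposition~\ref{prop:lower} gives (i).

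(ii) At $\delta=0$, the cycle length is $U^*$ and equality holds in \eqref{eq:stable} and throughout \eqref{eq:amgm}. Increasing $\delta$ increases the fractions of green and of red time, so \eqref{eq:stable} is strict for $\delta>0$. Now use Proposition~\ref{prop:periodic} and the continuity of $f$.

(iii) By \eqref{eq:amgm}, the equality $\Psi_n=\Psi^*$ forces $U_n=U^*$. Hence \eqref{eq:stable} is tight, which gives $G_n=\lambda_0U^*$ and $R_n=\lambda_1U^*$. In particular, each light is green for a time $\lambda_0T+o(T)$ in $[0,T]$.

For $n\ge2$, let $B$ be the non-green part of $[0,T]$ at node $n$. It consists of $K=O(T)$ intervals, on which $0\le\phi_n'\le1$. Let $E_n\subseteq B$ be the times at which lights $1,\dots,n-1$ are all green. At those times the inflow rate to $\phi_n$ is $\lambda_0$ or $1$. Since $\Phi_n=0$, Lemma~\ref{lem:square} with $c=1$ gives
\[
\lambda_0|E_n|\ \le\ \int_B\phi_n'\ \le\ \Big(2K\int_0^T\phi_n\Big)^{1/2}=o(T).
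\]
Outside $E_2\cup\dots\cup E_N$, all lights are green whenever light $1$ is. So all lights are green together for a time $\lambda_0T+o(T)$. This accounts for the green time of every light, up to $o(T)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved that the greenwave policy is optimal and essentially unique by differentiating the squared queue length and applying two elementary inequalities. An optimal policy must use the shortest stable mean cycle at every node. Such a cycle has no spare green time, so the downstream queues can vanish only if the lights are synchronized. Like the original theorem, the result concerns one-way fluid traffic with equal cross rates. Unequal rates and random arrivals are natural next cases.

\appendix

\noindent\textbf{A. Other Arrival Rates}

In \cite{zhu2023}, condition \eqref{eq:load} is introduced as a sample case. We show that simultaneous minimization is impossible in the other cases, and that synchronization remains optimal once the avenue queues are added together.

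Call the averages in Proposition~\ref{prop:periodic} the \emph{values} of a stable policy $\pi(G,R)$. They are attained from the empty state. As in the proof of Theorem~\ref{thm:main}(ii), the policies $\pi((1+\delta)G,(1+\delta)R)$ approach them from any state as $\delta\downarrow0$.

\begin{proposition}
Let $\lambda_n\equiv\lambda_1$ and $\lambda_0+\lambda_1<1$.
\begin{itemize}
\item[(a)] For every stable policy, some stable $\pi(G,R)$ has no larger value of $\sum_n\Phi_n$ and no larger value of any $\Psi_n$.
\item[(b)] If \eqref{eq:load} fails, no stable policy minimizes both $\Phi_1$ and $\Psi_1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Choose a node $m$ with the smallest $\Psi_m$ and take $\pi(G_m,R_m)$. Its values are the lower bounds that Proposition~\ref{prop:lower} gives for $\Phi_1+\dots+\Phi_m$ and $\Psi_m$.

(b) Suppose a stable policy minimizes both. If $R_1>\lambda_1U_1$, moving the surplus red time to green in $\pi(G_1,R_1)$ preserves stability and gives an avenue value below $f(\lambda_0,R_1+L,U_1)\le\Phi_1$. Hence $R_1=\lambda_1U_1$, and likewise $G_1=\lambda_0U_1$. Then $U_1=U^*$, and Proposition~\ref{prop:lower} gives $\Phi_1\ge\Phi^*$ and $\Psi_1\ge\Psi^*$.

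If $\lambda_1<d$, take $R=L$ and $G=L/\lambda_1-2L$. The red fraction is $\lambda_1$ and the green fraction is $1-2\lambda_1>\lambda_0$, so $\pi(G,R)$ is stable. Its avenue value is
\[
f(\lambda_0,2L,L/\lambda_1)=\frac{4\lambda_1d}{(\lambda_1+d)^2}\,\Phi^*<\Phi^*,
\]
a contradiction. If $\lambda_0<d$, exchange the roles of the two flows at node $1$.
\end{proof}

\noindent\textbf{B. Uniqueness Cycle by Cycle}

The uniqueness argument of \cite{zhu2023} concerns mean durations and the alignment of green periods, as in Theorem~\ref{thm:main}(iii). Inequality \eqref{eq:key} also controls individual cycles.

\begin{proposition}
In the situation of Theorem~\ref{thm:main}(iii), for every $n$,
\[
\frac1K\sum_{k=1}^K\Big[\big(G_n^{(k)}-\lambda_0U^*\big)^2+\big(R_n^{(k)}-\lambda_1U^*\big)^2\Big]\to0\qquad(K\to\infty).
\]
Moreover, all lights show the same color during all but $o(T)$ of $[0,T]$.
\end{proposition}

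\begin{proof}
Take either queue $q$ in the proof of Proposition~\ref{prop:lower}. We now have $\langle q\rangle=f(\lambda,H,U)$. For an integer $j$, let $T$ minimize $q$ on $[j,2j]$, so that $q(T)\le j^{-1}\int_0^{2j}q=O(1)$. Let $h_1,\dots,h_K$ be the lengths of the blocked periods contained in $[0,T]$. Applying Lemma~\ref{lem:square} to each separately gives $\frac\lambda2\sum h_k^2\le\int_Bq$. By \eqref{eq:key}, $\sum h_k^2\le H^2T/U+o(j)$. Since $K=T/U+o(j)$ and $\sum h_k=HT/U+o(j)$, we get $\sum_{k\le K}(h_k-H)^2=o(j)$. The terms are nonnegative and $K\ge j/U-o(j)$, so the first claim follows.

Let $g_n$ be the indicator of green at node $n$. Choose a positive integer $m$ with $\tau=Y/m<\lambda_0U^*$. After the first two cycles, the indicator of yellow equals
\[
(1-g_n(t))\max_{1\le i\le m}g_n(t-i\tau),
\]
except possibly in yellow periods that follow a green period shorter than $\tau$. By the first claim, these occupy time $o(T)$. The functions $g_n$ agree up to time $o(T)$, and hence so do the yellow indicators. The same argument, looking forward in time, applies to orange. The remaining color is red.
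\end{proof}

\end{document}
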